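\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}

\title{\LARGE \bf A distributed cutting-plane method and a sharp threshold for scalable coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networked systems often consist of many subsystems with few coupling variables each. For $N$ convex subsystems, distributed interior point methods reach accuracy $\epsilon$ in $O(\sqrt N\log(N/\epsilon))$ outer iterations. This paper determines when polynomial growth in $N$ can be avoided. We present a distributed cutting-plane method that needs $O(\log(N/\epsilon))$ iterations for every convex coupling set, without smoothness or regularity assumptions. With $k\le2$ coupling variables per subsystem, its messages have $O(\log^5N)$ bits. With $k\ge3$, they have $O(N^{(k-2)/4}\log^5N)$ bits. We prove that this exponent is sharp: with any smaller one, every method needs polynomially many iterations. For messages of polylogarithmic length, the lower bound is $N^{1/2-1/k-o(1)}$. Hence the interior point bound can be improved exponentially for $k\le2$, while its exponent is optimal in the limit of large $k$.
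\end{abstract}

\section{Introduction}

Distributed optimization is attractive for networked systems because the subsystems work in parallel.\footnote{Following \cite{ESF}, we call a method \emph{distributed} if it may use a coordinator. Lower bounds for such methods also apply to decentralized methods whose iterations a coordinator can simulate.}
Examples are ADMM~\cite{Boyd}, ALADIN~\cite{Houska}, and interior point methods based on Schur complements~\cite{Zavala}. Engelmann, Stomberg and Faulwasser~\cite{ESF} show that the coordination step of the latter can be essentially decentralized. Their method, d-IP, converges locally at a superlinear rate and factorizes one matrix per subsystem in each outer iteration. Outer iterations, however, are sequential. Whether such a method scales therefore depends on how their number grows with the number $N$ of subsystems.

For convex problems, the classical answer is $O(\sqrt N\log(N/\epsilon))$ iterations for accuracy $\epsilon$~\cite{NN}. The cutting-plane methods of \cite{Dong,Ghadiri} need only nearly linearly many subgradients and bits in total, but they collect them sequentially. For scalar subsystems and polyhedral coupling, logarithmically many linear programs suffice~\cite{HS}. There, the number of breakpoints per subsystem grows with $N$ and with the subdeterminants of the coupling matrix. Iterative refinement reduces $\ell_p$ problems to logarithmically many crude solves~\cite{Adil}.

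On the negative side, the lower bounds of \cite{ToddYe,AGV} concern methods that follow or stay near a central path. Communication complexity covers arbitrary methods. It has been used to bound the total number of bits~\cite{Tsitsiklis,Ghadiri}, and to trade bits against rounds for linear programs of fixed dimension~\cite{AKZ}. None of these results decides whether many \emph{small} subsystems force many iterations.

This paper answers that question. The answer depends on the number $k$ of coupling variables per subsystem and on the length of the messages. We give a method with $O(\log(N/\epsilon))$ iterations whose messages have about $N^{\max\{k-2,0\}/4}$ bits, and we prove that the exponent cannot be lowered. In particular, short messages and logarithmically many iterations are compatible if and only if $k\le2$. The case $k=2$ includes devices coupled to a convex grid model through their active and reactive power.

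The method combines level constraints as in \cite{LNN}, a covering argument in the spirit of Dudley~\cite{Dudley}, and a block version of Lozanovskii's factorization~\cite{Loz}. The lower bound builds on pointer chasing~\cite{NW}, polynomial codes with small intersections~\cite{KS}, additive secret sharing, and a comparison of transcript probabilities as in~\cite{Patarin}.

The paper proceeds as follows. Section~\ref{sec:prob} states the problem and the communication model. Section~\ref{sec:method} derives the method, and Section~\ref{sec:conv} proves its convergence. Section~\ref{sec:lower} constructs problems that are hard for every method. Two geometric lemmas are proved in the appendix.

\section{Preliminaries and problem statement}\label{sec:prob}

Let $\mathcal S=\{1,\dots,N\}$ with $N\ge2$. We study
\begin{equation}\label{eq:prob}
f^\star=\min_{x_1,\dots,x_N\in\mathbb R^k}\ \sum_{i\in\mathcal S}f_i(x_i)\quad\text{subject to}\quad x\in\mathcal C .
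\end{equation}
Only subsystem $i$ knows $f_i$. The coupling set $\mathcal C$ is public.

\begin{ass}[Convexity and scaling]\label{ass:conv}
Each $f_i:\mathbb R^k\to\mathbb R$ is convex and $1$-Lipschitz with $f_i(0)=0$. The set $\mathcal C\subseteq[-1,1]^{kN}$ is non-empty, closed and convex.
\end{ass}

An \emph{$\epsilon$-solution}, $0<\epsilon\le1$, is a point $x\in\mathcal C$ with $\sum_if_i(x_i)\le f^\star+\epsilon$. Other Lipschitz constants and box sizes only rescale $\epsilon$. Internal variables and local constraints can be absorbed into $f_i$ by partial minimization and exact penalties. We call the coupling \emph{affine} if $\mathcal C$ is described by box constraints and $\sum_iA_ix_i=b$, as in~\cite{ESF}.

Throughout, $\|\cdot\|$ is the Euclidean norm, $[t]_+=\max\{t,0\}$, $[n]=\{1,\dots,n\}$, and $m=[k-2]_+$. The polar of a cone $K$ is $K^\circ=\{Y\,|\,X^\top Y\le0\ \forall X\in K\}$. Constants in $O(\cdot)$ may depend on $k$.

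\subsection{Distributed methods}

In one \emph{iteration}, the coordinator sends arbitrary data to the subsystems. Then all subsystems reply simultaneously with $M$ bits each. After a prescribed number of iterations, the coordinator returns a point of $\mathcal C$. Computation is unrestricted. A randomized method must return an $\epsilon$-solution with probability at least $2/3$.

\begin{rem}[Interior point methods]\label{rem:ip}
In d-IP, the Schur complement of subsystem $i$ and its right-hand side are formed from the public data, a $k\times k$ matrix and a $k$-vector. Given these, a coordinator can simulate any inner algorithm. A second reply carries the step sizes, the barrier parameter and the residual. Hence, in floating-point arithmetic, one outer iteration amounts to two iterations with $O(k^2)$ numbers per reply. Universal barriers for $\mathcal C$ and for the epigraphs of the $f_i$ have total parameter $O(kN)$, which gives the classical bound $O(\sqrt N\log(N/\epsilon))$ for short-step methods~\cite{NN}. \hfill$\square$
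\end{rem}

\section{Decomposition via primal-dual cuts}\label{sec:method}

\subsection{Localizing the primal-dual solution}

Let $\sigma=\epsilon/(kN)$. Define $h(x)=\frac\sigma2\|x\|^2$ on $\mathcal C$ and $h=\infty$ elsewhere, and denote its convex conjugate by $h^*$. The minimizer $x^\star$ of $\sum_if_i+h$ is an $\epsilon/2$-solution. There are $s_i^\star\in\partial f_i(x_i^\star)$ with $-s^\star\in\partial h(x^\star)$. Set $v_i^\star=f_i(x_i^\star)$ and $w_i^\star=s_i^{\star\top}x_i^\star-v_i^\star$.

For a primal candidate $p=(x,v)$ and a dual candidate $d=(s,w)$, consider
\begin{gather*}
\alpha_i(p,d)=v_i+w_i-s_i^\top x_i,\\
P(p)=\sum_iv_i+h(x),\qquad D(d)=-\sum_iw_i-h^*(-s).
\end{gather*}
Then
\begin{equation}\label{eq:PD}
P(p)-D(d)=\sum_i\alpha_i+\big(h(x)+h^*(-s)+s^\top x\big).
\end{equation}
The bracket is non-negative by Fenchel's inequality, and $P(p^\star)=D(d^\star)$.

The coordinator maintains compact convex sets $\mathcal P\ni p^\star$ and $\mathcal D\ni d^\star$ and a number $G>0$ such that
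\begin{equation}\label{eq:inv}
\sum_{i\in\mathcal S}|\alpha_i(p,d)|\le G\qquad\text{for all }(p,d)\in\mathcal P\times\mathcal D .
\end{equation}
By Assumption~\ref{ass:conv}, it may start from $G=4kN$ and
\begin{equation}\label{eq:init}
\begin{aligned}
\mathcal P&=\{p\,|\,x\in\mathcal C,\ |v_i|\le k\ \forall i\},\\
\mathcal D&=\{d\,|\,\|s_i\|\le1,\ |w_i|\le2k\ \forall i\}.
\end{aligned}
\end{equation}

Fix any reference pair $(p^0,d^0)\in\mathcal P\times\mathcal D$ and write
\begin{align*}
\xi_i&=x_i-x_i^0,& a_i&=\alpha_i(p,d^0),\\
\zeta_i&=s_i-s_i^0,& b_i&=\alpha_i(p^0,d)-\alpha_i(p^0,d^0).
\end{align*}
Expanding the products gives
\begin{equation}\label{eq:split}
\alpha_i(p,d)=a_i+b_i-\zeta_i^\top\xi_i .
\end{equation}
Thus, on $\mathcal P\times\mathcal D$,
\begin{equation}\label{eq:sums}
\sum_i|a_i|\le G,\quad\sum_i|b_i|\le2G,\quad\sum_i|\zeta_i^\top\xi_i|\le4G .
\end{equation}
The last inequality yields two coordinate systems for each subsystem, cf.\ Appendix~\ref{app:scale}.

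\begin{lem}[Local coordinates]\label{lem:scale}
There are invertible $U_i,V_i\in\mathbb R^{k\times k}$ such that, on $\mathcal P\times\mathcal D$,
\begin{subequations}\label{eq:UV}
\begin{align}
\sum_i\|V_i\xi_i\|&\le kN,&\sum_i\|V_i^{-\top}\zeta_i\|&\le4kG,\label{eq:V}\\
\max_i\|U_i\xi_i\|&\le k,&\max_i\|U_i^{-\top}\zeta_i\|&\le4kG.\label{eq:U}
\end{align}
\end{subequations}
\end{lem}

\subsection{Computing the cuts locally}

We do not know in advance how much error each subsystem may be allowed. Hence every subsystem prepares cuts for all error levels $\rho$ in
\[
\mathcal R=\{2^lG/N\,|\,l=0,1,2,\dots\}\cap(0,18kG].
\]
With $R=2kN^{1/4}$, the coordinates for level $\rho$ are
\begin{equation}\label{eq:W}
W_{i\rho}=\begin{cases}\frac{RG}{N\rho}\,V_i&\text{if }\rho\le G/\sqrt N,\\[1mm] \frac Rk\,U_i&\text{otherwise.}\end{cases}
\end{equation}
Define affine maps into $\mathbb R^{k+2}$ by
\begin{align*}
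X_{i\rho}(x_i,v_i)&=\big(W_{i\rho}\xi_i,\ 1,\ a_i/\rho\big),\\
Y_{i\rho}(s_i,w_i)&=\big(W_{i\rho}^{-\top}\zeta_i/\rho,\ -b_i/\rho,\ -1\big).
\end{align*}
By \eqref{eq:split},
\begin{equation}\label{eq:XY}
X_{i\rho}^\top Y_{i\rho}=-\alpha_i/\rho .
\end{equation}
Let $K_{i\rho}$ be the closed convex cone generated by the vectors $X_{i\rho}(x_i,f_i(x_i))$, $x_i\in\mathbb R^k$. It contains $X_{i\rho}(x_i^\star,v_i^\star)$. By \eqref{eq:XY} and the subgradient inequality, $K_{i\rho}^\circ$ contains $Y_{i\rho}(s_i^\star,w_i^\star)$.

The next lemma shows that few elements of a cone and of its polar suffice to bound products such as \eqref{eq:XY}. It is proved in Appendix~\ref{app:cuts}. A grid would need $R^k$ elements. We save two powers of $R$ because the two members of a complementary pair can be rescaled independently.

\begin{lem}[Few cuts suffice]\label{lem:cuts}
Let $R\ge1$, $0<\lambda\le1$, and
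\[
\mathcal T=\{(z,\tilde z)\in\mathbb R^k\times\mathbb R^2\,|\,\|z\|\le R,\ 1\le\|\tilde z\|\le2\}.
\]
For every closed convex cone $K\subseteq\mathbb R^{k+2}$ there is a set $\mathcal Q\subseteq K\times K^\circ$ of $O(R^m\log^3(2R))$ pairs of norm $O(R^2)$ with the following property. For all $X,Y\in\mathcal T$, some $(X',Y')\in\mathcal Q$ satisfies
\[
X^\top Y\le\lambda+14[X^\top Y']_++14[X'^\top Y]_+ .
\]
The constants depend only on $k$ and $\lambda$. \hfill$\square$
\end{lem}

Subsystem $i$ applies Lemma~\ref{lem:cuts} to $K_{i\rho}$ with $\lambda=1/(7000k)$ and obtains $\mathcal Q_{i\rho}$. By \eqref{eq:sums}--\eqref{eq:W}, the vectors $X_{i\rho}$ and $Y_{i\rho}$ have norm $O(N^2)$ on $\mathcal P\times\mathcal D$. Thus each $(X',Y')\in\mathcal Q_{i\rho}$ can be rounded to a pair $(\bar X,\bar Y)$ of $O(\log N)$ bits such that its products with these vectors change by at most $\lambda$. The coordinator receives the rounded pairs and imposes the linear cuts
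\begin{equation}\label{eq:cuts}
X_{i\rho}(x_i,v_i)^\top\bar Y\le\lambda,\qquad\bar X^\top Y_{i\rho}(s_i,w_i)\le\lambda .
\end{equation}
These hold at $(p^\star,d^\star)$, where the unrounded products are non-positive.

\subsection{The distributed cutting-plane method}

Algorithm~\ref{alg:dcp} collects the steps of the distributed cutting-plane method (d-CP). The subsystems reply once per iteration, in line~4. Each of them needs only its own part of $(p^0,d^0)$, the matrices $U_i,V_i$, and $G$.

\begin{algorithm}[t]
\caption{d-CP for solving \eqref{eq:prob}}\label{alg:dcp}
\begin{algorithmic}[1]
\State Initialization: $\mathcal P,\mathcal D$ from \eqref{eq:init}, $G=4kN$
\While{$G>\epsilon^3/(8kN^2)$}
\State choose $(p^0,d^0)$ and $(U_i,V_i)$ centrally via Lemma~\ref{lem:scale}
\State compute and round $\mathcal Q_{i\rho}$, $\rho\in\mathcal R$, locally
\State add the cuts \eqref{eq:cuts} to $\mathcal P,\mathcal D$ to obtain $\mathcal P',\mathcal D'$
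\State compute $\underline P=\min_{\mathcal P'}P$ and $\overline D=\max_{\mathcal D'}D$
\State $\mathcal P\gets\{p\in\mathcal P'\,|\,P(p)\le\overline D\}$
\State $\mathcal D\gets\{d\in\mathcal D'\,|\,D(d)\ge\underline P\}$, \ $G\gets G/2$
\EndWhile
\State \textbf{return} $x$ for any $(x,v)\in\mathcal P$
\end{algorithmic}
\end{algorithm}

\section{Global convergence}\label{sec:conv}

\begin{thm}[Logarithmically many iterations]\label{thm:upper}
Suppose Assumption~\ref{ass:conv} holds. Then Algorithm~\ref{alg:dcp} returns an $\epsilon$-solution after $\lceil\log_2(32k^2N^3/\epsilon^3)\rceil$ iterations. Its replies have $M=O(N^{m/4}\log^5N)$ bits. \hfill$\square$
\end{thm}

\begin{proof}
The iteration count is immediate. A reply consists of $O(\log N)$ sets with $O(N^{m/4}\log^3N)$ pairs of $O(\log N)$ bits each. It remains to show that \eqref{eq:inv} is preserved and that the output is accurate.

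Let $(p,d)\in\mathcal P'\times\mathcal D'$ and consider
\[
\hat\rho_i=|a_i|+|b_i|+\tfrac GN\big(1+\|V_i\xi_i\|\big)+\|V_i^{-\top}\zeta_i\| .
\]
By \eqref{eq:sums} and \eqref{eq:V}, $\sum_i\hat\rho_i\le(4+5k)G\le9kG$. Since $\hat\rho_i\ge G/N$, there are $\rho_i\in\mathcal R$ with $\hat\rho_i\le\rho_i<2\hat\rho_i$.

We claim that $X_{i\rho},Y_{i\rho}\in\mathcal T$ for $\rho=\rho_i$. Their last two coordinates have norm in $[1,\sqrt2]$. If $\rho\le G/\sqrt N$, then
\[
\|W_{i\rho}\xi_i\|\le R,\qquad\frac{\|W_{i\rho}^{-\top}\zeta_i\|}\rho\le\frac{N\rho}{RG}\le\frac{\sqrt N}R\le R .
\]
Otherwise, \eqref{eq:U} gives
\[
\|W_{i\rho}\xi_i\|\le R,\qquad\frac{\|W_{i\rho}^{-\top}\zeta_i\|}\rho\le\frac{4k^2G}{R\rho}\le\frac{4k^2\sqrt N}R=R .
\]
This proves the claim.

By \eqref{eq:cuts}, the products with the unrounded pairs are at most $2\lambda$. Lemma~\ref{lem:cuts} and \eqref{eq:XY} therefore give $-\alpha_i\le57\lambda\rho_i$. Summing,
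\begin{equation}\label{eq:neg}
\sum_i[-\alpha_i(p,d)]_+\le57\lambda\cdot18kG\le G/6
\end{equation}
on $\mathcal P'\times\mathcal D'$.

Evaluate \eqref{eq:PD} at the optimizers in line~6. With \eqref{eq:neg} we obtain $\overline D-\underline P\le G/6$. Moreover, $\underline P\le P(p^\star)=D(d^\star)\le\overline D$, so the updated sets contain $p^\star$ and $d^\star$. On the updated sets, \eqref{eq:PD} yields
\[
\sum_i\alpha_i\le P(p)-D(d)\le\overline D-\underline P\le G/6 .
\]
Hence $\sum_i|\alpha_i|=\sum_i\alpha_i+2\sum_i[-\alpha_i]_+\le G/2$, and \eqref{eq:inv} is preserved.

Finally, let $p$ lie in the updated set and take $d=d^\star$. Since $h$ is $\sigma$-strongly convex and $-s^\star\in\partial h(x^\star)$, the bracket in \eqref{eq:PD} is at least $\frac\sigma2\|x-x^\star\|^2$. By the above it is at most $G/3$, which is below the updated value of $G$. At termination we thus have $\|x-x^\star\|^2\le\epsilon^2/(4N)$, and
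\[
\sum_if_i(x_i)\le\sum_if_i(x_i^\star)+\sqrt N\|x-x^\star\|\le f^\star+\epsilon .
\]
\end{proof}

\begin{rem}[Work of the coordinator]\label{rem:work}
Line~6 consists of two convex programs. Line~3 relies on a determinant maximization, which we do not claim to be solvable in polynomial time. For $k\le2$ the matrices $U_i,V_i$ are not needed. The proof then also works with $W_{i\rho}=I$, $R=2k+2N/G$ and $\hat\rho_i=|a_i|+|b_i|+G/N$, and it gives $M=O(\log^5(N/\epsilon))$. \hfill$\square$
\end{rem}

\section{A worst-case study}\label{sec:lower}

We now show that the exponent $m/4$ cannot be improved by any method.

\begin{thm}[Polynomially many iterations]\label{thm:lower}
Let $k\ge3$, $\beta\ge0$ and $\tau>0$ satisfy
\begin{equation}\label{eq:range}
2k\tau+4\beta<k-2 .
\end{equation}
For all sufficiently large $N$ there is a polytope $\mathcal C$ with the following property. Every deterministic or randomized method with $M\le N^\beta$ that finds a $1/N$-solution for all $f_i$ satisfying Assumption~\ref{ass:conv} needs more than $N^\tau$ iterations. \hfill$\square$
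\end{thm}

The idea is as follows. Each subsystem hides a table of bits in the facets of a cone. The solution passes through $T$ stages, and the entries that it uses in one stage determine which entries it uses in the next. The tables are too long to be sent, so each stage costs one iteration. The difficulty is to exclude convex combinations of wrong candidates. To this end, we route the candidates such that they rarely meet after they have separated.

\subsection{The hard problems}

All estimates below are for fixed $k,\beta,\tau$ and large $N$. We may assume $M=\lfloor N^\beta\rfloor$. Condition \eqref{eq:range} is equivalent to $2\tau+4(\beta+\tau)/m<1$. Fix an integer $L$ with
\[
2\tau+6\tau/L+4(\beta+\tau+2\tau/L)/m<1,
\]
and let $r=\lceil L/\tau\rceil+1$. Let $B$, and then $H$, be the smallest powers of two with
\begin{equation}\label{eq:par}
T\doteq B^L>N^\tau,\qquad H^m\ge3MTB^2 ,
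\end{equation}
and let $q=B^3H^2$. By the choice of $L$ and $r$,
\begin{equation}\label{eq:size}
T^2q^2=o(N),\qquad N<B^{r-1}.
\end{equation}

\emph{Tables.} A table is a map $\vartheta:[H]^m\to\{\pm1\}$. For a \emph{key} $u\in[H]^m$ and $y=\pm1$, define vectors in $\mathbb R^k$ by
\begin{align*}
X(u,y)&=\big(1,\ u+\tfrac y8e_1,\ \tfrac12\|u\|^2+\tfrac y8u_1\big),\\
Y(u,y)&=\big(\tfrac1{64}+\tfrac y8u_1-\tfrac12\|u\|^2,\ u-\tfrac y8e_1,\ -1\big),
\end{align*}
where $e_1$ is the first unit vector. Their norms are at most $\kappa=2kH^2$. The product $X(u,y)^\top Y(u',y')$ equals
\[
\tfrac1{64}(1-yy')-\tfrac12\|u-u'\|^2-\tfrac18(y+y')(u_1-u_1').
\]
Therefore
\begin{equation}\label{eq:gadget}
X(u,y)^\top Y(u',y')\begin{cases}=0,&u=u',\ y=y',\\=1/32,&u=u',\ y\ne y',\\\in[-mH^2,0),&u\ne u'.\end{cases}
\end{equation}
A subsystem with table $\vartheta_i$ has the objective
\begin{equation}\label{eq:fi}
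f_i(x_i)=\kappa^{-1}\max_{u}\big[Y(u,\vartheta_i(u))^\top x_i\big]_+ ,
\end{equation}
which satisfies Assumption~\ref{ass:conv}.

\emph{States.} A state $\pi$ is a polynomial over the field $\mathbb F_q$ of degree less than $(m+1)r$. We identify the states with $\{\pm1\}^n$, where $n=(m+1)r\log_2q$. The \emph{slots} are the elements $z$ of $[n]\times[B^2H^2]\times[r]$. A \emph{group} consists of the $r$ slots with given first two indices.

Since $n=O(\log N)=o(B)$, there are at most $q/(m+1)$ slots. Assign to them points $t_{z0},\dots,t_{zm}\in\mathbb F_q$ that are all distinct, and let $\psi:\mathbb F_q\to[H]$ have fibers of equal size. In slot $z$, the state $\pi$ selects the \emph{bin} $\pi(t_{z0})$ and the key
\[
u_z(\pi)=\big(\psi(\pi(t_{z1})),\dots,\psi(\pi(t_{zm}))\big).
\]
Polynomial interpolation gives two facts.
\begin{itemize}
\item[(F1)] Distinct states select the same bin in fewer than $(m+1)r$ slots.
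\item[(F2)] For a uniformly random state, the bins and keys of any $r$ slots are independent and uniform.
\end{itemize}

\emph{Paths.} A path $\omega$ consists of states $\pi_0=0,\pi_1,\dots,\pi_T$ and of signs $y_{jz}$ for all stages $j=0,\dots,T-1$ and all slots $z$. We require that, in every group with first index $l$, the product of the $y_{jz}$ is the $l$th entry of $\pi_{j+1}$. Thus stage $j$ holds $B^2H^2$ sharings of each bit of the next state.

\emph{Routing.} For $\ell=0,\dots,L$, let $j_\ell=B^\ell\lfloor j/B^\ell\rfloor$ and
\[
c_\ell(j)=(\pi_{j_\ell},\pi_{j_{\ell+1}},\dots,\pi_{j_L}).
\]
For each $\ell\ge1$, encode these tuples injectively as polynomials over $\mathbb F_B$ of degree less than $r'=(m+1)r^2L$. This is possible because $q<B^r$. Identify $\mathbb F_B$ with $\{0,\dots,B-1\}$, and let $g_\ell(j)$ be the value of the polynomial of $c_\ell(j)$ at $\lfloor j/B^{\ell-1}\rfloor\bmod B$. We call $g(j)=(g_1(j),\dots,g_L(j))$ the \emph{tag} of the path at stage $j$. There are $T$ possible tags.

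We create one subsystem for every combination of a stage, a tag, a slot and a bin. By \eqref{eq:size} these are fewer than $N$. The remaining subsystems have $f_i=0$ and play no role. In stage $j$ and slot $z$, the path $\omega$ \emph{uses} the subsystem $i=(j,g(j),z,\pi_j(t_{z0}))$, and we set
\[
X_i^\omega=X(u_z(\pi_j),y_{jz}),\qquad Y_i^\omega=Y(u_z(\pi_j),y_{jz}).
\]
For unused subsystems, $X_i^\omega=Y_i^\omega=0$. The coupling set is
\[
\mathcal C=\operatorname{conv}\{X^\omega/\kappa\,|\,\omega\text{ is a path}\}.
\]

\begin{lem}[Separation of paths]\label{lem:sep}
Any two paths $\omega,\omega'$ satisfy $\sum_i(X_i^\omega)^\top Y_i^{\omega'}\ge0$. If $\pi_T\ne\pi_T'$, the sum is at least $1$. \hfill$\square$
\end{lem}

\begin{proof}
Call stage $j$ \emph{synchronous} if $c_0(j)=c_0'(j)$. Stage $0$ is synchronous. In a synchronous stage, both paths use the same subsystems and keys. By \eqref{eq:gadget}, its contribution to the sum is non-negative. If in addition $\pi_{j+1}\ne\pi_{j+1}'$, the signs differ in at least $B^2H^2$ slots, and the contribution is at least $B^2H^2/32$.

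A stage can contribute a negative amount only if $g(j)=g'(j)$ and $\pi_j\ne\pi_j'$. By (F1) and \eqref{eq:gadget}, it then contributes at least $-(m+1)rmH^2$.

An \emph{$\ell$-block} is a set of $B^\ell$ consecutive stages starting at a multiple of $B^\ell$. The tuple $c_\ell$ is constant on it. If $c_\ell\ne c_\ell'$ on an $\ell$-block with $\ell\ge1$, then $g_\ell=g_\ell'$ on fewer than $r'$ of its $(\ell-1)$-blocks, and $c_{\ell-1}\ne c_{\ell-1}'$ on each of them. By induction, the tags agree in at most $(r')^\ell$ stages of the block.

Let $I$ be a maximal interval of non-synchronous stages. It is a disjoint union of at most $2BL$ blocks. At the first stage of an $\ell$-block, $c_0$ is determined by $c_\ell$. Hence $c_\ell\ne c_\ell'$ on each of these blocks, and $I$ contributes at least
\[
-2BL(r')^L(m+1)rmH^2=-O(BH^2).
\]
The stage $j$ just before $I$ is synchronous. Each entry of $c_0(j+1)$ is either $\pi_{j+1}$ or the corresponding entry of $c_0(j)$, so $\pi_{j+1}\ne\pi_{j+1}'$. Thus $j$ and $I$ together contribute at least $B^2H^2/32-O(BH^2)\ge1$.

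This proves both claims if some stage is non-synchronous. Otherwise they follow from the first paragraph, applied in particular to $j=T-1$.
\end{proof}

We draw a random problem as follows. The states $\pi_1,\dots,\pi_T$ are independent and uniform, and the signs are uniform subject to the product conditions. This defines a path $\omega$. In each subsystem used by $\omega$ we prescribe the entry $\vartheta_i(u_z(\pi_j))=y_{jz}$. All other entries of all tables are independent and uniform.

By \eqref{eq:gadget} and \eqref{eq:fi}, the point $X^\omega/\kappa$ has cost zero, so $f^\star=0$. For a convex combination $x=\sum_{\omega'}\gamma_{\omega'}X^{\omega'}/\kappa$, Lemma~\ref{lem:sep} gives
\[
\sum_if_i(x_i)\ge\kappa^{-1}\sum_ix_i^\top Y_i^\omega\ge\kappa^{-2}\sum_{\omega':\,\pi_T'\ne\pi_T}\gamma_{\omega'} .
\]
Since $\kappa^2=o(N)$, any such representation of a $1/N$-solution puts more than half of its weight on paths ending in $\pi_T$. Hence a $1/N$-solution reveals $\pi_T$.

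\subsection{Communication analysis}

As $T>N^\tau$, the next lemma completes the proof of Theorem~\ref{thm:lower}.

\begin{lem}[One stage per iteration]\label{lem:comm}
Every method with $T-1$ iterations fails to identify $\pi_T$ with probability at least $0.9-o(1)$. \hfill$\square$
\end{lem}

\begin{proof}
By averaging over its random bits, we may assume that the method is deterministic. A transcript $\Pi$ lists all replies. Let $\Theta_i^t$ be the set of tables for which subsystem $i$ gives its recorded replies in iterations $1,\dots,t$ when the earlier replies are as recorded.

Let $\mu$ be the uniform distribution on tables. Let $\mu_i^\omega$ be $\mu$ conditioned on the entry that $\omega$ prescribes for subsystem $i$, if there is one. The tables are independent given $\omega$, so
\begin{equation}\label{eq:rect}
\mathbb P(\omega,\Pi)=\mathbb P(\omega)\prod_i\mu_i^\omega(\Theta_i^{T-1}).
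\end{equation}
For a subsystem $i$ of stage $j$, let the \emph{bias} $\eta_i(u)$ be the mean of $\vartheta(u)$ over $\Theta_i^j$. If $\omega$ uses $i$ in slot $z$, write $\eta_{jz}=\eta_i(u_z(\pi_j))$. Then
\begin{equation}\label{eq:bias}
\mu_i^\omega(\Theta_i^j)=(1+y_{jz}\eta_{jz})\,\mu(\Theta_i^j).
\end{equation}

Let $Z_j$ be the mean of $\prod_z(1+y_{jz}\eta_{jz})$ over all signs that are admissible for $\pi_{j+1}$, with the biases held fixed. The groups are independent, and any $r-1$ signs of a group are uniform. Hence
\[
Z_j=\prod_{\text{groups}}\Big(1\pm\prod_{z\in\text{group}}\eta_{jz}\Big),
\]
and consequently
\begin{equation}\label{eq:Z}
\prod_jZ_j\ge1-\Delta,\qquad\Delta\doteq\sum_j\sum_{\text{groups}}\ \prod_{z\in\text{group}}|\eta_{jz}| .
\end{equation}

\emph{A delayed experiment.} We define a second distribution $\mathbb P'$. Draw the states as before, draw all tables uniformly, and run the method. Directly after iteration $j$, for $j=0,\dots,T-1$, do the following. Draw the signs of stage $j$ with their original probabilities multiplied by $\prod_z(1+y_{jz}\eta_{jz})/Z_j$. Then redraw the table of each subsystem used in stage $j$ from $\mu_i^\omega$ conditioned on $\Theta_i^j$. If $Z_j=0$, use the original probabilities and keep the tables.

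Suppose that all $Z_j>0$. A subsystem used in stage $j$ then contributes to $\mathbb P'(\omega,\Pi)$ the factor
\[
\mu(\Theta_i^j)\,(1+y_{jz}\eta_{jz})\,\frac{\mu_i^\omega(\Theta_i^{T-1})}{\mu_i^\omega(\Theta_i^j)},
\]
which equals $\mu_i^\omega(\Theta_i^{T-1})$ by \eqref{eq:bias}. Comparing with \eqref{eq:rect} and using \eqref{eq:Z}, every outcome of $\mathbb P'$ with $\Delta\le0.1$ satisfies
\begin{equation}\label{eq:compare}
\mathbb P(\omega,\Pi)=\mathbb P'(\omega,\Pi)\prod_jZ_j\ge0.9\,\mathbb P'(\omega,\Pi).
\end{equation}
Under $\mathbb P'$, the first $t$ iterations do not involve the states after $\pi_t$. Hence the method guesses $\pi_T$ with probability at most $2^{-n}=o(1)$. By \eqref{eq:compare}, it remains to show $\mathbb P'(\Delta>0.1)=o(1)$.

\emph{The biases are small.} Work under $\mathbb P'$ and consider a subsystem $i$ of stage $j$. Fix all randomness except its initial table. Its first $j$ replies split the tables into at most $2^{MT}$ classes, and $\Theta_i^j$ is the class of the actual table. Thus $\mu(\Theta_i^j)<2^{-2MT}$ has probability at most $2^{-MT}$.

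Let $E_j$ be the event that $\mu(\Theta_i^j)\ge2^{-2MT}$ for all subsystems of stage $j$. All $E_j$ hold with probability at least $1-N2^{-MT}=1-o(1)$. On $E_j$, subadditivity of entropy and Pinsker's inequality give
\[
\sum_u\eta_i(u)^2\le2\ln\big(1/\mu(\Theta_i^j)\big)\le3MT .
\]
By \eqref{eq:par} and the Cauchy--Schwarz inequality, the mean of $|\eta_i(u)|$ over all keys is then at most $1/B$.

The biases of stage $0$ vanish. For $j\ge1$, the sets $\Theta_i^j$ of stage $j$ are determined by the initial tables of that stage and by the first $j-1$ iterations. They are therefore independent of $\pi_j$. Condition on these sets, suppose that $E_j$ holds, and fix a group and a possible tag. By (F2), the product of the $r$ absolute biases that $\pi_j$ selects under this tag has mean at most $B^{-r}$. We sum over $T$ stages, all $T$ tags and at most $q$ groups. By \eqref{eq:size},
\[
\mathbb E'\big[\Delta\cdot\mathbf 1_{\cap_jE_j}\big]\le T^2qB^{-r}\le1/B .
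\]
Markov's inequality finishes the proof.
\end{proof}

\subsection{Consequences}

Theorems~\ref{thm:upper} and~\ref{thm:lower} are summarized in Table~\ref{tab:sum}. Together they locate the threshold.

\begin{cor}[Sharp threshold]
Let $\epsilon=1/N$ and $M=\lfloor N^\beta\rfloor$ with $\beta>0$. If $\beta>(k-2)/4$, then $O(\log N)$ iterations suffice. If $\beta<(k-2)/4$, then $N^{\Omega(1)}$ iterations are necessary. \hfill$\square$
\end{cor}

For replies of polylogarithmic length, Theorem~\ref{thm:lower} applies to every $\tau<1/2-1/k$. For $k=3$, spreading each reply of d-CP over several iterations gives $N^{1/4+o(1)}$ iterations, whereas $N^{1/6-o(1)}$ are necessary.

The contrast between $k=2$ and $k=3$ does not rely on a complicated coupling set.

\begin{cor}[Affine coupling]\label{cor:affine}
There is $c>0$ such that, for $k\ge3$ and large $N$, every method with $M\le N^c$ needs at least $N^c$ iterations to find $1/N$-solutions of problems with affine coupling. \hfill$\square$
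\end{cor}

\begin{proof}
Use the above construction with $N_0$ subsystems, $k=3$ and $\beta=\tau=1/20$. Paths correspond to source-sink paths of a layered graph. Its vertices record $j$, $c_0(j)$, $\pi_{j+1}$ and the current group. Its arcs choose either the next state or the $r$ signs of one group. The graph has $N_0^{O(1)}$ arcs, and $X^\omega$ is a sum of vectors attached to the arcs of $\omega$. By flow decomposition, $\mathcal C$ is a linear image of the unit flow polytope.

Introduce one subsystem with zero cost for each arc flow. Only box constraints and linear equations remain, and the total number of subsystems is $N=N_0^{O(1)}$. The new subsystems hold no private information, so Theorem~\ref{thm:lower} gives the claim. Other values of $N$ and $k$ follow by padding.
\end{proof}

By Remark~\ref{rem:ip}, Corollary~\ref{cor:affine} also bounds the outer iterations of d-IP in floating-point arithmetic, whichever inner algorithm it uses. Local superlinear convergence thus does not prevent polynomial growth in $N$.

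\begin{table}[t]
\centering\footnotesize
\caption{Bounds for problem \eqref{eq:prob} with $\epsilon=1/N$.}\label{tab:sum}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{llll}
\toprule
method&$k$&reply length&iterations\\
\midrule
interior point&any&$O(k^2)$ numbers&$O(\sqrt N\log N)$\\
d-CP&$\le2$&$O(\log^5N)$ bits&$O(\log N)$\\
d-CP&$\ge3$&$O(N^{\frac{k-2}4}\log^5N)$ bits&$O(\log N)$\\
any&$\ge3$&$N^\beta$ bits&$\ge N^{\frac{k-2-4\beta}{2k}-o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Summary and Outlook}

We have determined, up to subpolynomial factors, how long the messages of convex subsystems must be for coordination in logarithmically many iterations. With at most two coupling variables per subsystem, polylogarithmic length suffices. With $k\ge3$, the threshold is $N^{(k-2)/4}$ bits, and below it every method needs polynomially many iterations.

Three questions remain open. First, we do not know the exact number of iterations below the threshold. For short messages we conjecture $N^{1/2-1/k+o(1)}$. Second, the threshold is shown to be sharp for general convex coupling sets, while for affine coupling we have only the smaller exponent of Corollary~\ref{cor:affine}. Third, our results count communication only. An efficient implementation of d-CP, and a decentralized solution of its coordination problems along the lines of \cite{ESF}, would be needed for practical use.

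\appendix

\subsection{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

Let $\mathcal K$ be the set of all $\xi\in[-2,2]^{kN}$ with $\sum_i|\zeta_i^\top\xi_i|\le4G$ for every $d\in\mathcal D$. It is a compact convex neighborhood of $0$, and it is invariant under changing the sign of any block $\xi_i$. By \eqref{eq:sums}, it contains every $\xi$ that arises from $\mathcal P$.

Choose $e^1,\dots,e^k\in\mathcal K$ to maximize $\prod_i|\det E_i|$, where $E_i$ has the columns $e_i^1,\dots,e_i^k$. The maximum is positive. Set $V_i=E_i^{-1}$. The $l$th entry of $V_i^{-\top}\zeta_i$ is $\zeta_i^\top e_i^l$, which gives the second inequality in \eqref{eq:V}.

For $\xi\in\mathcal K$ and $t\in[0,1]$, replacing $e^l$ by $(1-t)e^l+t\xi$ multiplies $\det E_i$ by $1-t+t(V_i\xi_i)_l$. The derivative of the product at $t=0$ cannot be positive, so $\sum_i(V_i\xi_i)_l\le N$. Sign invariance gives $\sum_i|(V_i\xi_i)_l|\le N$. Summing over $l$ proves the first inequality in \eqref{eq:V}. The same argument, applied to each single block, yields \eqref{eq:U}. \hfill$\blacksquare$

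\subsection{Proof of Lemma~\ref{lem:cuts}}\label{app:cuts}

\emph{Balancing the norms.} Let $\bar R\in[R,2R)$ be a power of two. For powers of two $t\in[1/\bar R,\bar R]$, let $J_t=\operatorname{diag}(tI_k,I_2)$. Replacing $(X,Y,K)$ by $(J_tX,J_t^{-1}Y,J_tK)$ replaces $K^\circ$ by $J_t^{-1}K^\circ$. It preserves all products in the lemma and the last two coordinates.

The ratio $\|J_tX\|/\|J_t^{-1}Y\|$ is at most $3$ for the smallest $t$ and at least $1/3$ for the largest. Doubling $t$ multiplies it by at most $4$. Hence it lies in $[1/3,3]$ for some $t$. Moreover, the smaller of the two norms lies in $[1,3R]$. After this change of variables we may therefore assume
\begin{equation}\label{eq:bal}
r\le\|X\|,\|Y\|\le6r
\end{equation}
for a power of two $r\in[1,3R]$.

\emph{Reduction to a covering.} By Moreau's decomposition, $X+Y=\hat X+\hat Y$, where $\hat X$ and $\hat Y$ are the projections of $X+Y$ onto $K$ and $K^\circ$, and $\hat X^\top\hat Y=0$. Their norms are at most $12r$. Put $e=X-\hat X=\hat Y-Y$. Let $\delta\in\{2^l\sqrt\lambda\,|\,l=0,1,\dots\}$ be maximal with $\delta\le\max\{\|e\|,\sqrt\lambda\}$. Then $\|e\|<2\delta$ and $\delta\le18r$.

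There are $O(\log^3(2R))$ triples $(t,r,\delta)$. Fix one, and let $\mathcal M$ be the set of all pairs $(\hat X,\hat Y)$ that arise with it. We claim that $O(R^m)$ pairs $(X',Y')\in\mathcal M$ suffice to approximate every element of $\mathcal M$ in the sense that
\begin{equation}\label{eq:cover}
\|\hat X-aX'\|\le\delta/4,\qquad\|\hat Y-bY'\|\le\delta/4
\end{equation}
for some $a,b\in[0,14]$.

Given \eqref{eq:cover}, we have
\begin{align*}
(X-aX')^\top(Y-bY')&\le-\|e\|^2+\tfrac\delta2\|e\|+\tfrac{\delta^2}{16}\\
&\le\tfrac3{16}\delta^2-\tfrac12\|e\|^2\le\lambda ,
\end{align*}
because $\delta\le\|e\|$ or $\delta=\sqrt\lambda$. Expanding the left-hand side and using $X'^\top Y'=0$ gives the inequality of the lemma. We let $\mathcal Q$ consist of the pairs $(J_t^{-1}X',J_tY')$ for all triples. They have norm $O(R^2)$.

\emph{Size of the covering.} If $\delta\ge r/4$, an ordinary $\delta/4$-net of $\mathcal M$ has $O(1)$ elements, and we take $a=b=1$.

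Otherwise $\|\hat X\|,\|\hat Y\|\in[r/2,7r]$. Write $U=\hat X/\|\hat X\|$, $V=\hat Y/\|\hat Y\|$ and $\theta=\delta/(28r)$. Choose a maximal subset of $\mathcal M$ in which any two elements differ by more than $\theta$ in $U$ or in $V$. By maximality, \eqref{eq:cover} holds with $a=\|\hat X\|/\|X'\|$ and $b=\|\hat Y\|/\|Y'\|$.

With each chosen pair we associate the points $\mu U+\nu V$, where $\mu,\nu\in(1+\theta\mathbb Z)\cap[1,2]$. These are at least $\theta^{-2}$ points. The projections of $\mu U+\nu V$ onto $K$ and $K^\circ$ are $\mu U$ and $\nu V$. Projections are non-expansive, and unit vectors satisfy
\[
\|\mu U-\mu'U'\|^2=(\mu-\mu')^2+\mu\mu'\|U-U'\|^2 .
\]
Hence all associated points, over all chosen pairs, are at least $\theta$ apart.

These points have norm at most $4$. Their last two coordinates have norm at most $16(1+\delta)/r=O(\theta)$, since $\delta\ge\sqrt\lambda$. Comparing volumes in $\mathbb R^{k+2}$ shows that there are $O(\theta^{-k})$ of them. The number of chosen pairs is therefore $O(\theta^{2-k})=O(R^m)$. \hfill$\blacksquare$

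\end{document}
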